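# Obstructions to the Additive Cone Condition of Noninterior Path Following for a Class of Multiobjective Programming Problems

Claude

*Autonomous unpublished manuscript*

The noninterior path following algorithm of Su, Zha, and Xu rests on a cone condition in which each constraint contributes one freely chosen nonlinear curve and the curves are added. We test this condition on problems that become convex after a smooth change of variables, the feasible set being a $d$-dimensional disc cut out by one inequality and $l$ equalities. Let $l\ge2$, and let the change of variables be generic in the sense of Baire. For any fixed $C^1$ cone mappings, we prove that the initial points satisfying the condition, with a nonsingular start, form a bounded subset of each level set of the equality constraints. For $l=1$ we construct a polynomial problem on which no mappings satisfy the condition for any initial point. For $l\ge6d+4$ we show that the geometric part of the condition can be met on any prescribed bounded subset of a level set. These results limit the scope of the convergence theorem; they do not assert that paths diverge.

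## 1. Introduction

We first fix some notation. Inequalities between vectors are read componentwise, $R^m_+$ is the nonnegative orthant, and $\|\cdot\|$ is the Euclidean norm. Smooth means $C^\infty$, and a curve is called unbounded if its image is unbounded.

We study the multiobjective programming (MOP) problem
$$\min_{x\in R^n} f(x)\qquad\text{s.t.}\quad g(x)\leqq0,\quad h(x)=0, \tag{1}$$
with smooth $f:R^n\to R^p$, $g:R^n\to R^m$, and $h:R^n\to R^l$. A feasible point $x$ is a Karush-Kuhn-Tucker (KKT) point if
$$\nabla f(x)\lambda+\nabla g(x)u+\nabla h(x)v=0,\qquad Ug(x)=0 \tag{2}$$
for some $\lambda\in R^p_+\setminus\{0\}$, $u\in R^m_+$, and $v\in R^l$, where $U=\operatorname{diag}(u)$.

Globally convergent homotopy methods go back to Kellogg et al. [1], Smale [2], and Chow et al. [3]. Lin et al. [4] applied them to convex programming through a combined homotopy. Song and Yao [5] treated nonconvex MOP problems under the normal cone condition, which asks that the normal cone at each feasible point contain no other feasible point. Zhao et al. [6] used a generalized quasinormal cone condition. More recently, Ogunleye et al. [7] asked only that the normal cones avoid one chosen point. The convergence theorems of [5–7] start from an interior point.

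Su, Zha, and Xu [8] made two changes. They shifted the constraints so that the initial point may lie anywhere in $R^n$. They also replaced the normal cone by the set of sums
$$x+\sum_i\xi_i(x,u_i)+\sum_j\eta_j(x,v_j), \tag{3}$$
where $\xi_i$ and $\eta_j$ are nonlinear mappings chosen by the user. Their conclusion proposes extending the results to more general nonconvex sets.

A nonlinear curve can be steered around an obstacle. One might therefore expect suitable mappings to exist at least for every problem that is convex up to a change of variables. The purpose of this paper is to show that this is false. We consider problems whose shifted feasible sets are all smoothly embedded $d$-dimensional discs, given by one inequality and $l$ equalities with independent active gradients.

For $l\ge2$ and a generic change of variables, every level set of $h$ meets every sum of $l$ unbounded $C^1$ curves with independent initial velocities (Theorem 8). As a result, no fixed mappings with nonsingular starts satisfy the assumptions of [8] for almost all initial points (Theorem 9). For $l=1$ we give a polynomial problem on which the assumptions fail for every initial point (Example 1). The cause is the addition in (3), since a single mapping of all the multipliers meets no such obstruction (Example 3). We know of no earlier example in which a disc defeats all choices of the mappings.

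A second purpose is to show that Theorem 9 is sharp when $l$ is large. If $l\ge6d+4$, the three requirements used in its proof can be met on any bounded part of a level set (Theorem 10).

Several ideas are borrowed. Lemma 5 is a shortest-cycle exchange argument of the kind used for matroids. Lemma 6 is a simple colored form of the dense forests studied by Bishop [9] and Alon [10]. Sums of continua were studied topologically by Banakh et al. [11]. The staircase functions in the proof of Theorem 10 come from Kolmogorov's superposition theorem [12].

Section 2 recalls the assumptions of [8] and proves the general results. Section 3 contains the examples, and Section 4 states what remains open.

## 2. Theoretical Analysis of the Additive Cone Condition

Given an initial point $x^{(0)}\in R^n$, the shifts used in [8] are
$$s_i=\begin{cases}2g_i(x^{(0)})\,(g_i(x^{(0)})+1),&g_i(x^{(0)})>0,\\ 1,&g_i(x^{(0)})=0,\\ 0,&g_i(x^{(0)})<0.\end{cases} \tag{4}$$
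In all cases $s_i>g_i(x^{(0)})$. For $\mu\in[0,1]$ put
$$\Omega(\mu)=\{x: g(x)\leqq\mu s,\ h(x)=\mu h(x^{(0)})\},\qquad I(x,\mu)=\{i:g_i(x)=\mu s_i\},$$
and let $\Omega^0(\mu)$ be the part of $\Omega(\mu)$ where $I(x,\mu)$ is empty. Thus $\Omega=\Omega(0)$ is the feasible set, and $x^{(0)}\in\Omega^0(1)$.

By *cone mappings* we mean mappings $\xi_i:R^n\times R_+\to R^n$ and $\eta_j:R^n\times R\to R^n$ that are $C^1$ in the second argument and vanish when that argument is zero. For $x\in\Omega(\mu)$, $u_i\ge0$, and $v\in R^l$, write
$$\sigma(x,u,v)=\sum_{i\in I(x,\mu)}\xi_i(x,u_i)+\sum_{j=1}^l\eta_j(x,v_j).$$
With $w=(x,u,v,\lambda)$, $\alpha\in R^n$, $\beta>0$, and $e=(1,\dots,1)^T\in R^p$, the homotopy of [8] is
$$H(w,\mu)=\begin{pmatrix}\begin{aligned}&(1-\mu)\big(\nabla f(x)\lambda+(1-\mu)\nabla g(x)u+\nabla h(x)v+\mu\alpha\big)\\&\quad+\textstyle\sum_i\xi_i(x,\mu(1-\mu)u_i)+\sum_j\eta_j(x,\mu v_j)+\mu(x-x^{(0)})\end{aligned}\\ h(x)-\mu h(x^{(0)})\\ U(g(x)-\mu s)+\mu\beta\\ (1-\mu)(1-e^T\lambda)e-\mu(\lambda-\lambda^{(0)})\end{pmatrix}. \tag{5}$$
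We recall the main result of [8] for comparison only.

**Theorem 1** (see [8, Theorem 6]). *Assume the following.*

*$(C_1)$ The set $\Omega^0(\mu)$ is nonempty and $\Omega(\mu)$ is bounded.*

*$(C_2)$ For $x\in\Omega(\mu)$, the vector $\sum_{i\in I(x,\mu)}u_i'\nabla g_i(x)+\nabla h(x)v'+\sigma(x,u,v)$ tends to infinity with the multipliers that occur in it.*

*$(C_3)$ For $u,u'\geqq0$, this vector is zero only if all these multipliers are zero.*

*$(C_4)$ For $\mu\in\{0,1\}$ and $x\in\Omega(\mu)$, the only point of $\Omega(\mu)$ of the form $x+\sigma(x,u,v)$ is $x$.*

*Then, for almost all initial data $w^{(0)}$, the zero set of $H$ contains a $C^1$ curve from $(w^{(0)},1)$ along which $x$ tends to a KKT point of (1) as $\mu\to0$.*

In [8] the mappings are $C^2$, and the proof also assumes that $\nabla h^T\nabla_v\eta$ is nonsingular. We need only a small part of all this. Call $x^{(0)}$ *admissible* for given cone mappings if the following hold.

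$(B_1)$ For $\mu\in\{0,1\}$ and $x\in\Omega(\mu)$, the curves $\eta_j(x,\cdot)$, $j=1,\dots,l$, and $\xi_i(x,\cdot)$, $i\in I(x,\mu)$, are unbounded.

$(B_2)$ Assumption $(C_4)$ holds.

$(B_3)$ The vectors $\partial\eta_j(x^{(0)},0)/\partial v_j$, $j=1,\dots,l$, are linearly independent.

*Remark 2.* (1) Assumption $(C_2)$ gives $(B_1)$ when one multiplier at a time tends to infinity. Assumption $(B_3)$ is necessary for $\partial H(w^{(0)},1)/\partial w$ to be nonsingular, as the columns belonging to $v$ show.

(2) Read literally, $(C_3)$ excludes even the normal cone choice $\eta_j=v_j\nabla h_j$, since one may take $v'=-v$. We do not exploit this. Our negative results apply to every version of the assumptions that retains $(B_1)$–$(B_3)$.

(3) In Theorem 1 and in the examples of [8], the same mappings serve for different initial points. We likewise fix the mappings and ask which initial points are admissible.

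Now let $d\ge1$ and $n=d+l$. Let $\mathcal D$ be the set of smooth diffeomorphisms $\Phi=(\varphi,h):R^n\to R^d\times R^l$. Each $\Phi\in\mathcal D$ defines the problem
$$\min f(x)\qquad\text{s.t.}\quad g(x)=\|\varphi(x)\|^2-1\le0,\quad h(x)=0. \tag{6}$$
The objectives play no part in $(C_1)$–$(C_4)$. They may be taken to be convex functions of $\Phi(x)$, and then (6) is convex in the variables $\Phi(x)$.

For every $x^{(0)}$ and $\mu$, the set $\Phi(\Omega(\mu))$ is a round $d$-dimensional ball of radius $\sqrt{1+\mu s}$. So $(C_1)$ always holds, and the active gradients are always linearly independent. Every level set of $h$ is a closed, unbounded, unknotted copy of $R^d$.

We give $\mathcal D$ the topology of locally uniform convergence of $\Phi$, $\Phi^{-1}$, and all their derivatives. The pairs $(\Phi,\Phi^{-1})$ form a closed subset of a Fréchet space, so $\mathcal D$ is a Baire space. A subset is *residual* if it contains a countable intersection of dense open sets. In particular, a residual set is dense.

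We recall two standard results.

**Lemma 3** (disc theorem, see [13, Chapter 8, Theorem 3.1]). *Let $M\subset R^n$ be open and connected, and let $E,E'$ be smooth embeddings of a closed $k$-dimensional ball in $M$. If $k=n$, assume that they have the same orientation. Then $T\circ E=E'$ for some diffeomorphism $T$ with compact support in $M$.*

For $n\ge2$ the same holds for two finite families of $n$-dimensional balls, each family having pairwise disjoint images. Indeed, one moves the balls one at a time in the connected complement of those already in place.

**Lemma 4** (Poincaré-Miranda theorem, see [14]). *Let $F$ be a continuous map from an $n$-dimensional box to $R^n$, and fix a basis of $R^n$. Suppose that, for each $i$, the $i$th coordinate of $F$ is negative on one face of the $i$th pair of opposite faces and positive on the other. Then $F$ has a zero.*

The next lemma will show that a sum of unbounded curves cannot be degenerate everywhere near infinity.

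**Lemma 5.** *Let $a_1,\dots,a_l\in R^n$ be linearly independent, and let $e_1,\dots,e_l\in R^n$ be nonzero. There is a nonempty set $J$ such that the vectors $e_j$, $j\in J$, and $a_j$, $j\notin J$, are linearly independent.*

*Proof.* If some $e_j$ lies outside the span of the $a_i$, take $J=\{j\}$. Otherwise write $e_j=\sum_ic_{ij}a_i$, and draw an arrow from $j$ to $i$ when $c_{ij}\ne0$. Every vertex has an outgoing arrow, so there is a directed cycle, possibly a loop.

Let $J$ be the vertex set of a shortest cycle. Any further arrow within $J$ would give a shorter one. Hence $(c_{ij})_{i,j\in J}$ has exactly one nonzero entry in each row and column. Its determinant is nonzero, and it equals the determinant of the new family in the basis $a_1,\dots,a_l$. $\square$

**Lemma 6.** *Given $N$ colors, there exist $L>0$ and a colored set of points in $R^n$, any two more than $10$ apart, such that every segment of length $L$ passes within distance $1$ of a point of each color.*

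*Proof.* Let $\Lambda=(2\sqrt n)^{-1}\mathbb Z^n$. Every point of $R^n$ is within $1/4$ of $\Lambda$. For a large integer $K$ put $L=30K$, and choose an integer $M=O(K)$ with $M/(2\sqrt n)>L+60$.

Label the classes of $\Lambda/M\Lambda$ independently and uniformly by $0,1,\dots,N$. A point of $\Lambda$ receives the color $c\ge1$ if its label is $c$ and all other points of $\Lambda$ within distance $10$ have label $0$. Colored points are then more than $10$ apart. A given point receives a given color with a probability $\pi_0>0$ that does not depend on $K$.

Take a $1/(4L)$-net of the unit sphere with $O(K^{n-1})$ elements. For each representative $a$ of $\Lambda/M\Lambda$ and each $\nu$ in the net, choose points of $\Lambda$ within $1/4$ of $a+30i\nu$, $i=1,\dots,K$. Their $10$-neighborhoods are disjoint modulo $M\Lambda$. So the probability that none of them has color $c$ is $(1-\pi_0)^K$.

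There are only polynomially many triples $(a,\nu,c)$. For large $K$, some labeling therefore avoids all these events. Finally, given a segment of length $L$, round its starting point to $\Lambda$ and its direction to the net. By periodicity, it passes within $3/4$ of a point of each color. $\square$

Fix such a set, using the coordinate $d$-planes $\Pi\subset R^n$ as colors. For an integer $k\ge1$, the *discs of level $k$* are
$$D=\frac ck+\omega+\Big\{\zeta\in\Pi:\|\zeta\|\le\frac3k\Big\}. \tag{7}$$
Here $c$ is a colored point with $k\le\|c/k\|\le3k$, the plane $\Pi$ is its color, and $\omega\in\Pi^\perp\cap k^{-3}\mathbb Z^n$ satisfies $\|\omega\|\le2/k$. There are finitely many such discs. Each lies within $4/k$ of its point $c/k$, so they are pairwise disjoint.

Let $\mathcal G_k$ be the set of $\Phi=(\varphi,h)\in\mathcal D$ such that, for each disc $D$ of level $k$, there is a continuous map $\iota_D:D\times\{y\in R^l:\|y\|\le k\}\to R^n$ with
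$$h(\iota_D(x,y))=y,\qquad\|\iota_D(x,y)-x\|<k^{-3}. \tag{8}$$
In words, each level set $h^{-1}(y)$ with $\|y\|\le k$ contains a slightly displaced copy of every disc of level $k$. Let $\mathcal G$ consist of those $\Phi$ that lie in $\mathcal G_k$ for infinitely many $k$.

**Lemma 7.** *For $l\ge2$, the set $\mathcal G$ is residual in $\mathcal D$.*

*Proof.* Each $\mathcal G_k$ is open: if $\Phi'$ is close to $\Phi$, replace $\iota_D$ by $\Phi'^{-1}\circ\Phi\circ\iota_D$. It remains to prove that $\bigcup_{k\ge K}\mathcal G_k$ is dense for every $K$. Given $\Phi_0\in\mathcal D$ and a closed ball $B$, it is enough to find a member of this union that equals $\Phi_0$ on $B$.

Choose $k\ge K$ so large that $B\subset\{\|x\|<k-4/k\}$. The solid ellipsoid
$$\Big\{(\zeta,y)\in R^d\times R^l:\ \frac{\|\zeta\|^2}{10}+\frac{\|y\|^2}{100k^2}\le1\Big\}$$
contains $\{\|\zeta\|\le3,\ \|y\|\le k\}$. For each disc (7), define two embeddings of this ellipsoid:
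$$E_D(\zeta,y)=\frac ck+\omega+\frac{O_1\zeta}{k}+\frac{O_2y}{30k^4},\qquad E'_D(\zeta,y)=\Phi_0^{-1}(\zeta+\zeta_D,y). \tag{9}$$
Here $O_1:R^d\to\Pi$ and $O_2:R^l\to\Pi^\perp$ are linear isometries, chosen so that $E_D$ and $E'_D$ have the same orientation. The vectors $\zeta_D$ are chosen so large and so far apart that the images of the $E'_D$ are pairwise disjoint and miss $B$.

The last term of $E_D$ has norm at most $k^{-3}/3$, and the image of $E_D$ lies within $4/k$ of $c/k$. Hence the images of the $E_D$ are also pairwise disjoint and miss $B$.

By Lemma 3 there is a diffeomorphism $T$, compactly supported in $R^n\setminus B$, with $T\circ E_D=E'_D$ for all $D$. Then $\Phi=\Phi_0\circ T$ equals $\Phi_0$ on $B$. It satisfies (8) with $\iota_D(E_D(\zeta,0),y)=E_D(\zeta,y)$. $\square$

These lemmas yield the geometric form of our main result.

**Theorem 8.** *Let $d\ge1$, $l\ge2$, and $\Phi=(\varphi,h)\in\mathcal G$. Let $b_1,\dots,b_l:R\to R^n$ be unbounded $C^1$ curves such that $b_1'(0),\dots,b_l'(0)$ are linearly independent. Then, for every $y\in R^l$, the set*
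$$\big(b_1(R)+\dots+b_l(R)\big)\cap h^{-1}(y) \tag{10}$$
*is unbounded.*

*Proof.* Throughout, $k$ tends to infinity through values with $\Phi\in\mathcal G_k$ and $k\ge\|y\|$.

(1) We first find $l$ independent directions, one of which comes from distant parts of a curve. For each $j$ and large $k$, choose $r_{jk}$ with $\|b_j(r_{jk})\|=2k$. Let $r'_{jk}$ be a parameter nearest to $r_{jk}$ such that $\|b_j(r'_{jk})-b_j(r_{jk})\|=k^{-2}$. After passing to a subsequence,
$$k^2\big(b_j(r'_{jk})-b_j(r_{jk})\big)\longrightarrow e_j,\qquad\|e_j\|=1. \tag{11}$$

Apply Lemma 5 to the vectors $b_j'(0)$ and $e_j$, and renumber so that $l\in J$. Both $b_j'(0)$ and $e_j$ lie in the span of $\{b_j'(t):t\in R\}$. Since the exterior product is multilinear, there are $t_1,\dots,t_{l-1}$ such that
$$a_1=b_1'(t_1),\ \dots,\ a_{l-1}=b_{l-1}'(t_{l-1}),\ e_l$$
are linearly independent. Complete them to a basis of $R^n$ by $d$ coordinate vectors, and let $\Pi$ be the span of those $d$ vectors. Choose $A$ so that, in this basis, every vector of norm at most $2$ has all coordinates of absolute value at most $A-1$.

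(2) We next slide along $b_1$ to reach discs parallel to $\Pi$. This is where $l\ge2$ is used. Put $x_k=\sum_{i<l}b_i(t_i)+b_l(r_{lk})$. By Lemma 6 there are a bounded sequence $\tau_k$ and points $c_k$ of color $\Pi$ such that
$$\|kx_k+\tau_ka_1-c_k\|\le1.$$
Set $t_{1k}=t_1+\tau_k/k$, set $t_{ik}=t_i$ for $1<i<l$, and let $\hat x_k=\sum_{i<l}b_i(t_{ik})+b_l(r_{lk})$. Then
$$\Big\|\hat x_k-\frac{c_k}{k}\Big\|\le\frac{1+o(1)}{k},\qquad\|\hat x_k\|=2k+O(1). \tag{12}$$
By (7) and (12), for large $k$ there are a disc $D_k$ of level $k$ parallel to $\Pi$ and a point $z_k\in D_k$ with
$$z_k=\hat x_k+\frac{e_l}{2k^2}+O(k^{-3}). \tag{13}$$
The point $z_k$ is within $2/k$ of the center of $D_k$. So, for large $k$, the disc $D_k$ contains $z_k-k^{-2}\zeta$ for all $\zeta\in\Pi$ with coordinates in $[-A,A]$.

(3) Finally we produce an intersection. For $\theta\in[-A,A]^{l-1}$, $\tau\in[0,1]$, and $\zeta$ as above, put $r_k(\tau)=r_{lk}+\tau(r'_{lk}-r_{lk})$ and
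$$F_k(\theta,\tau,\zeta)=k^2\Big(\sum_{i<l}b_i(t_{ik}+k^{-2}\theta_i)+b_l(r_k(\tau))-\iota_{D_k}(z_k-k^{-2}\zeta,\,y)\Big). \tag{14}$$
Let $\gamma_k(\tau)=k^2(b_l(r_k(\tau))-b_l(r_{lk}))$. Then $\|\gamma_k\|\le1$, $\gamma_k(0)=0$, and $\gamma_k(1)\to e_l$. By (8), (13), and the continuity of $b_i'$ at $t_i$,
$$F_k(\theta,\tau,\zeta)=\sum_{i<l}\theta_ia_i+\zeta+\Big(\gamma_k(\tau)-\frac{e_l}{2}\Big)+o(1) \tag{15}$$
uniformly on the box.

The term in parentheses has norm less than $2$. So, for large $k$, on a face where a coordinate of $\theta$ or $\zeta$ equals $\pm A$, the matching coordinate of $F_k$ has the same sign. The $e_l$-coordinate of $F_k$ tends uniformly to $-1/2$ on the face $\tau=0$ and to $1/2$ on the face $\tau=1$.

By Lemma 4, $F_k$ has a zero. By (8) and (12), this zero gives a point of (10) of norm $2k+O(1)$. $\square$

For the algorithm, Theorem 8 has the following consequence.

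**Theorem 9.** *Let $d\ge1$ and $l\ge2$. For every $\Phi$ in the residual set $\mathcal G$ and every choice of cone mappings for problem (6), the following hold.*

*(a) The admissible initial points in each level set of $h$ form a bounded set.*

*(b) The initial points that are not admissible do not form a set of measure zero.*

*(c) Suppose that, at some point $\bar x$, the curves $\eta_j(\bar x,\cdot)$ are unbounded and have linearly independent derivatives at $0$. Then there is an unbounded set of initial points $x^{(0)}\ne\bar x$ for which $H(w,1)=0$ has a second solution, with $x=\bar x$ and $u>0$.*

*Proof.* Let $\bar x$ be as in (c). Apply Theorem 8 with $b_1=\bar x+\eta_1(\bar x,\cdot)$ and $b_j=\eta_j(\bar x,\cdot)$ for $j>1$. We obtain an unbounded set of points
$$x'=\bar x+\sum_j\eta_j(\bar x,v_j)\quad\text{with}\quad h(x')=h(\bar x). \tag{16}$$
On a level set of $h$, the function $g$ tends to infinity with $\|x\|$. Thus $g(x')>g(\bar x)$ for all such $x'$ outside a bounded set. For $x^{(0)}=x'$ we then have $s>g(\bar x)$, and
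$$w=\big(\bar x,\ \beta/(s-g(\bar x)),\ v,\ \lambda^{(0)}\big)$$
solves $H(w,1)=0$. This proves (c).

For (a), suppose that a level set contains an admissible point $\bar x$. By $(B_1)$ and $(B_3)$ we can fix a point $x'\ne\bar x$ as in (16). Let $x^{(0)}$ be any point of the same level set with $g(x^{(0)})\ge\max\{g(\bar x),g(x')\}$. Its set $\Omega(1)$ contains both $\bar x$ and $x'$, so $(B_2)$ fails. The remaining points of the level set form a bounded set.

If (b) were false, Fubini's theorem in the variables $\Phi(x)$ would give a level set on which almost every point is admissible. This contradicts (a). $\square$

The proof uses $(C_4)$ only at $\mu=1$ and only at points where the inequality is inactive. We now show that, for large $l$, the bound in (a) must depend on the mappings. In particular, "bounded" cannot be replaced by "empty".

**Theorem 10.** *Let $d\ge1$, $l\ge6d+4$, and $\Phi\in\mathcal D$. Let $S$ be a bounded subset of one level set of $h$. Then there are smooth cone mappings for (6) for which every $x^{(0)}\in S$ is admissible. Moreover, for such $x^{(0)}$, $\mu\in\{0,1\}$, and $x\in\Omega(\mu)$, the sum $\sigma$ is a proper injective function of the multipliers that occur in it, and $\nabla h(x)^T\nabla_v\eta(x,0)$ is nonsingular.*

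*Proof.* Let $S\subset h^{-1}(y)$. Choose $r\ge1$ so that the compact disc $X=\{h=y,\ \|\varphi\|\le r\}$ contains $\Omega(1)$ for all $x^{(0)}\in S$. We construct mappings that work for all the discs $X\cap\{\|\varphi\|\le r'\}$ with $1\le r'\le r$. If $y\ne0$, the same construction is made on the disjoint disc $\Omega(0)$, and the two are joined by a smooth cutoff in $x$.

(1) Put $\kappa=2d+1$ and $Q=l-\kappa$, so that $Q\ge2\kappa+1$. By Whitney's projection argument [13, Chapter 1], some surjective linear map $Z:R^n\to R^\kappa$ embeds $X$. Extend $Z$ to linear coordinates $R^n=R^\kappa\times R^Q\times R^d$. Choose a smooth $\bar\varphi:R^\kappa\to R^d$ with $\bar\varphi(Zx)=\varphi(x)$ on $X$, and put $A_x=D\bar\varphi(Zx)$.

For distinct $x,x'\in X$ write
$$x'-x=(z,t,\zeta),\qquad\Delta=\varphi(x')-\varphi(x),\qquad\nu=\Delta/\|\Delta\|.$$
By compactness there are $c,C>0$ with $\|\Delta\|\ge2c\|z\|$, $\|\zeta\|\le C\|z\|$, and $\|A_xz\|\le C$. Since $\Delta=A_xz+O(\|z\|^2)$, there is $\delta>0$ such that
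$$\nu^TA_xz\ge c\|z\|\qquad\text{if }\|z\|\le2\delta. \tag{17}$$
Let $\vartheta:R^d\to R^d$ be smooth, with $\|\vartheta\|\le1$ and $\vartheta(a)=a/\|a\|$ for $\|a\|\ge2c\delta$. The smooth function
$$\hat\nu(x,z)=\vartheta\big(\bar\varphi(Zx+z)-\bar\varphi(Zx)\big)$$
equals $\nu$ for all pairs with $\|z\|\ge\delta$.

(2) For a mesh $\rho>0$ and $q=1,\dots,Q$, consider the intervals
$$\rho\,[aQ+q,\ aQ+q+Q-1],\qquad a\in\mathbb Z.$$
Call a product of $\kappa$ such intervals a $q$-cube. The gaps between the intervals are disjoint for different $q$. So every point of $R^\kappa$ lies in a $q$-cube for all but at most $\kappa$ values of $q$. We keep only the finitely many intervals that meet a fixed bounded interval containing the coordinates of all the vectors $z$.

Choose smooth functions $\psi_{qi}:R\to R$, $i=1,\dots,\kappa$, that are constant on each kept interval of the $q$th family and that tend uniformly to $\tau^2$ on the fixed interval as $\rho\to0$. Take the constants rationally independent, and then subtract $\psi_{qi}(0)$. The function $\psi_q(z)=\sum_i\psi_{qi}(z_i)$ then takes different constant values on different $q$-cubes, and $\psi_q(z)=\|z\|^2+o(1)$.

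Using bump functions with disjoint supports, we obtain smooth functions $\Gamma_q(x,\tau)\in R^d$ with $\|\Gamma_q\|\le1$ and
$$\Gamma_q(x,\psi_q(z_*))=\hat\nu(x,z_*)$$
at the center $z_*$ of each $q$-cube. For pairs with $\|z\|\ge\delta$, at least $Q-\kappa$ of the vectors $\Gamma_q(x,\psi_q(z))$ equal $\nu+o(1)$. Therefore, uniformly,
$$\sum_q\nu^T\Gamma_q(x,\psi_q(z))\ge Q-2\kappa-o(1)\ge1-o(1). \tag{18}$$

Let $\chi:R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\delta^2]$ and to $1$ on $[4\delta^2,\infty)$. Put $G_q(x,\tau)=(C+1)\chi(\tau)\Gamma_q(x,\tau)$. By (18), for all pairs,
$$\nu^T\Big(A_xz+\sum_qG_q(x,\psi_q(z))\Big)\ge\nu^TA_xz+(C+1)\chi(\|z\|^2)-o(1). \tag{19}$$
The right side is at least $c\delta/2-o(1)$ for $\delta/2\le\|z\|\le2\delta$, and at least $1-o(1)$ for $\|z\|\ge2\delta$. Fix $\rho$ so small that both bounds are positive and that $\psi_q(z)<\delta^2/2$ for pairs with $\|z\|\le\delta/2$.

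For $\varepsilon>0$ define
$$\Theta_x(z,t,\zeta)=\varepsilon\zeta+A_xz+\sum_qG_q\big(x,\psi_q(z)+\varepsilon t_q\big).$$
If $\varepsilon$ is small, there is $c'>0$ such that, for all pairs,
$$\nu^T\Theta_x(x'-x)\ge c'\|z\|>0. \tag{20}$$
For $\|z\|\ge\delta/2$ this follows from (19) and uniform continuity. For $\|z\|\le\delta/2$ the terms $G_q$ vanish, and (17) gives the lower bound $(c-\varepsilon C)\|z\|$.

(3) With $\mathbf e_i$ denoting standard basis vectors, define
$$\begin{aligned}\eta_i(x,\tau)&=\big(\tau\mathbf e_i,\ -\varepsilon^{-1}(\psi_{qi}(\tau))_{q=1}^Q,\ -\varepsilon^{-1}\tau A_x\mathbf e_i\big),&&1\le i\le\kappa,\\ \eta_{\kappa+q}(x,\tau)&=\big(0,\ \varepsilon^{-1}\tau\mathbf e_q,\ -\varepsilon^{-1}G_q(x,\tau)\big),&&1\le q\le Q,\\ \xi(x,u)&=\big(0,\ 0,\ \varepsilon^{-1}u\varphi(x)\big).\end{aligned} \tag{21}$$
These are smooth cone mappings. Set $u=0$ when the inequality is inactive, and write $\sigma(x,u,v)=(z,t,\zeta)$. Then
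$$v_i=z_i,\qquad v_{\kappa+q}=\psi_q(z)+\varepsilon t_q,\qquad u\varphi(x)=\Theta_x(z,t,\zeta). \tag{22}$$
When the inequality is active, $\varphi(x)\ne0$. So $\sigma$ has a smooth left inverse defined on $R^n$. It is therefore a proper injective immersion, which gives $(B_1)$ and $(B_3)$.

Suppose that $x'=x+\sigma(x,u,v)$ lies in $X\setminus\{x\}$. By (20) and (22), $u\,\Delta^T\varphi(x)>0$. Thus the inequality is active at $x$, and $\|\varphi(x')\|>\|\varphi(x)\|$. So $x'\notin\Omega(\mu)$, which proves $(B_2)$.

Finally, the range of $\nabla_v\eta(x,0)$ lies in the kernel of $D\Theta_x(0)$ by (22). Letting $x'\to x$ in (20) shows that this kernel contains no nonzero tangent vector of $X$. Hence $\nabla h(x)^T\nabla_v\eta(x,0)$ is nonsingular. $\square$

Theorem 10 concerns admissibility. We do not claim the parts of $(C_2)$ and $(C_3)$ that involve the gradient terms.

## 3. Examples

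This section treats the cases $l=1$ and $l=0$, which Theorem 9 leaves out. In the first two examples the constraints are polynomial, and the cone mappings may even depend on the initial point.

*Example 1 (a bent flask).* For every $n\ge2$ we construct a diffeomorphism $\Phi$ with polynomial components such that, for problem (6) with $l=1$, no cone mappings satisfy $(B_1)$ and $(B_2)$ at $\mu=0$. Thus no initial point is admissible. For $n=2$ the feasible set is a plane arc, as in all four numerical examples of [8].

Write $x=(\tilde x,x_n)\in R^{n-1}\times R$. Let $W\subset\{\|\tilde x\|\le1\}$ be a smooth compact convex body of revolution that agrees with this cylinder for $-1\le x_n\le101$. Put
$$\Sigma=\partial W\cap\{x_n\le100\}.$$
Follow a meridian of $\partial W$ from the axis at the bottom up to height $100$. Then make a smooth turn toward the axis, and descend at radius $1/2$ to height $0$. Rotating this curve about the axis (reflecting it if $n=2$) gives a smoothly embedded $(n-1)$-dimensional disc $K\supset\Sigma$. The point $o=(1/2,0,\dots,0)$ lies on the edge of $K$ and in the interior of $W$.

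Bend the flask by $T(x)=x+\chi(x_n)\mathbf e_1$, where $\chi$ is smooth, $\chi(t)=0$ for $t\le40$, and $\chi(t)=t$ for $t\ge60$. By Lemma 3, some compactly supported diffeomorphism $\Phi_0$ carries $T(K)$ onto the unit ball of $R^{n-1}\times\{0\}$.

We approximate $\Phi_0$ by a polynomial diffeomorphism. Let the ball $\|x\|<r$ contain $T(W)$ and the support of $\Phi_0$. Take a polynomial map $P$ that is $C^1$-close to $\Phi_0$ for $\|x\|\le3r$, and put
$$\Phi(x)=P(x)+\Big(\frac{\|x\|^2}{4r^2}\Big)^{N}x. \tag{23}$$
The Jacobian of the last term is symmetric and at least $(\|x\|/2r)^{2N}I$. For large $N$ there are three regions.

- For $\|x\|\le r$, the last term is $C^1$-small.
- For $r\le\|x\|\le3r$, the matrix $DP$ is close to $I$, so $a^TD\Phi\,a\ge\|a\|^2/2$ for all $a$.
- For $\|x\|\ge3r$, we have $(\|x\|/2r)^{2N}\ge\|DP(x)\|+1/2$, so the same bound holds.

Thus $D\Phi$ has a uniformly bounded inverse on $R^n$. By Hadamard's theorem [15, Theorem 5.3.10], $\Phi$ is a diffeomorphism.

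If the approximation is close enough, then $\Psi=\Phi^{-1}\circ\Phi_0\circ T$ satisfies $\|\Psi-T\|\le1$ on $W$. So, for $z\in W$ and $x=\Psi(z)$,
$$|x_n-z_n|\le1,\qquad\|\tilde x\|\le2\ \text{ if }z_n\le40,\qquad|x_1-x_n|\le3\ \text{ if }z_n\ge60. \tag{24}$$
The feasible set is $\Omega=\Psi(K)$, and the inequality is active at $\bar x=\Psi(o)$.

Suppose that $(B_1)$ and $(B_2)$ hold at $\bar x$. Then $a=\eta_1(\bar x,\cdot)$ and $b=\xi_1(\bar x,\cdot)$ are unbounded, and the continuous map
$$z(t,u)=\Psi^{-1}\big(\bar x+a(t)+b(u)\big)$$
never meets $\Sigma$. The unbounded curve $z(\cdot,0)$ passes through $o$ and can first leave $W$ only above height $100$. So there are $t_1,t_2$ for which $z(t_1,0)$ and $z(t_2,0)$ lie inside $W$ at heights $20$ and $80$.

Let $u_*$ be the first value with $\|b(u_*)\|=15$, and let $u$ increase from $0$ to $u_*$. While $z(t_i,u)$ stays in $W$, its height changes by at most $17$, by (24). It therefore cannot reach height $100$, and so it remains in $W$.

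The second bound in (24), applied at $t_1$, gives $\|\tilde b(u_*)\|\le4$. The third, applied at $t_2$, gives $|b_1(u_*)-b_n(u_*)|\le6$. Hence
$$\|b(u_*)\|^2\le4^2+10^2<15^2,$$
a contradiction.

*Example 2 (two inequalities and no equality).* Let $\Phi=(\varphi,h)$ be as in Example 1, and take the constraints
$$g_1=\|\varphi\|^2-1+h\le0,\qquad g_2=\|\varphi\|^2-1-h\le0. \tag{25}$$
They are polynomial, and they are convex in the variables $\Phi(x)$. For every initial point, $(C_1)$ holds and the active gradients are independent.

The feasible set contains $\Psi(\Sigma)$, and both constraints are active at $\bar x$. The argument of Example 1, with $a=\xi_2(\bar x,\cdot)$, shows that no initial point is admissible for any cone mappings.

*Example 3 (a mapping that is not a sum).* For any $l\ge0$ and $\Phi\in\mathcal D$, put
$$\Xi(x,u,v)=\Phi^{-1}\big((1+u)\varphi(x),\ h(x)+v\big)-x, \tag{26}$$
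with $u=0$ when the inequality is inactive. This mapping is smooth, proper, and injective in the multipliers, and $\nabla h(x)^T\nabla_v\Xi(x,0,0)=I$.

For every initial point and every $x\in\Omega(\mu)$, the point $x+\Xi(x,u,v)$ lies in $\Omega(\mu)$ only if $(u,v)=0$. So the obstructions of Theorem 9 and Example 1 disappear if $\sigma$ need not have the form (3). For $l=0$, the mapping (26) is itself a cone mapping.

Theorem 9 and Examples 1 and 3 together give a complete answer for the class (6).

**Corollary 11.** *Let $d\ge1$ and $l\ge0$. Every problem (6) has cone mappings for which almost all initial points are admissible if and only if $l=0$.*

## 4. Conclusions

We have shown that the assumptions of the noninterior path following algorithm, with fixed mappings and almost arbitrary initial points, cannot cover all problems that are convex up to a change of variables once an equality constraint is present. With two or more equalities the failure is generic within the class (6). An extension covering the whole class must therefore give up the additive form (3) or weaken $(B_1)$–$(B_3)$.

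Three questions remain open.

1. For $2\le l\le6d+3$, we do not know whether a single compact disc can defeat all cone mappings, as it does for $l=1$.
2. We do not know whether the conclusion of Theorem 9 can hold with polynomial constraints.
3. Theorem 9(c) gives second starting solutions for an unbounded set of initial points, but we have not shown that this set has positive measure. Our results therefore do not rule out convergence under conditions that refer only to the chosen initial point, such as that of [7].
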